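# Robust Control with Constant Scalings: Recovery from Black-Box Controllers and Hardness of Real-Time Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output feedback $H_\infty$ control with constant scalings is a nonconvex problem. We ask whether its computational difficulty can be avoided by nonlinear, adaptive or learned controllers, which use no scaling. Two results are proved for discrete-time linear plants with structured time-varying uncertainty.

First, suppose that an arbitrary causal controller withstands dynamic uncertainties of gain one, with energy bound $R$ and squared noise gain $c$. Then a scaling and a linear controller of level $1+2\varepsilon$ can be recovered from an expected number $O(\nu\varepsilon^{-2}\log(R+1))$ of experiments on a single closed-loop trajectory. Here $\nu$ is the total order of the scaling blocks. Each experiment lasts $O(c/\varepsilon)$ steps, and the computing time is polynomial in these quantities and in the length of the data.

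Second, we construct plants that a static gain makes dead-beat under memoryless uncertainties of any size. Unless P = NP, every control law with polynomial computing time per step has worst-case transients on these plants that exceed $2^{\mathrm{poly}(k)}$, where $k$ is the number of blocks. Under the exponential time hypothesis the transients are doubly exponential in $k$, and this order of growth is attained.

## 1 Introduction

Let $G$ be the discrete-time plant of order $n\ge1$

$$\begin{aligned}x(t+1)&=Ax(t)+B_1w(t)+B_2u(t)+d(t),\\ z(t)&=C_1x(t)+D_{11}w(t)+D_{12}u(t),\\ y(t)&=C_2x(t)+D_{21}w(t),\end{aligned}\tag{1}$$

with control $u$, measurement $y$ and process noise $d$. The uncertainty maps $z$ to $w$. Both signals consist of $k$ blocks, and the $i$-th block is regarded as a real $\nu_i\times q_i$ matrix. A *scaling* is a matrix

$$\Sigma=\mathrm{diag}(\Sigma_1,\dots,\Sigma_k)>0,\qquad \Sigma_i\in\mathbb R^{\nu_i\times\nu_i},\qquad \nu:=\nu_1+\dots+\nu_k,\tag{2}$$

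which acts by $\Sigma v=(\Sigma_1v_1,\dots,\Sigma_kv_k)$. When all $\nu_i=1$, these are the usual diagonal scalings and $\nu=k$. A block with $\nu_i>1$ describes an uncertainty repeated $\nu_i$ times. The feasibility problem FP($\gamma$) is this:

*Find a scaling $\Sigma$ and an internally stabilizing linear time-invariant controller $K$ whose closed loop $F_l(G,K)$ from $w$ to $z$ satisfies*

$$\|\Sigma^{-1/2}F_l(G,K)\Sigma^{1/2}\|_\infty<\gamma .\tag{3}$$

The feasible scalings may form a disconnected set. Tuan, Apkarian, Hosoe and Tuy [23] therefore regarded FP as inherently difficult, and solved it by branch and bound over the $m=k-1$ free diagonal scalings. Yamada and Hara [25] covered the same space by a grid, and Apkarian and Tuan [2] treated full block scalings. Such global searches are intended for a small number of scaling variables.

The scaling, however, is only a certificate. What the designer needs is a controller that works, and it is not clear that the difficulty of FP belongs to that task. Static output feedback shows how the two can differ. It is NP-hard [1, 15], yet an observer-based controller for the same plant is easy to compute. The hardness theorems of [1, 5, 7, 15, 21] and the obstructions to convexification in [14] concern a prescribed controller class or matrix inequality. They leave open that adaptation, online optimization or learning might achieve robustness without solving FP.

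We show in two ways that the difficulty belongs to the control task.

The first result holds for every plant (1). Suppose that we can run, without looking inside it, a controller that is robust against structured time-varying dynamic uncertainties of gain one. Then FP($1+2\varepsilon$) can be solved with no branching and no a priori bounds on $\Sigma$ (Theorem 1). The number of iterations is linear in $\nu$ and logarithmic in the controller's energy bound. The total cost is polynomial in these quantities, in $1/\varepsilon$, in the controller's noise gain and in the length of the data. For a controller of unknown quality, the algorithm returns either a certified linear replacement or a trajectory that refutes the claimed bounds.

The second result is a lower bound for all control laws that use polynomial time per step (Theorem 2). It holds for memoryless time-varying uncertainties, on plants for which FP($\gamma$) is solvable for every $\gamma>0$. A suitable static gain keeps the state of these plants below $11m$. Under the exponential time hypothesis, every such law lets it exceed $2^{2^{\kappa m}}$, for some $\kappa>0$ and infinitely many $m$. A law that stays idle until an exhaustive search has finished also has a doubly exponential peak.

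The closest earlier work is qualitative. Nonlinear controllers do not improve the unstructured $H_\infty$ optimum [13], and constant scalings are exact for structured time-varying uncertainty [16, 20]. Savkin and Petersen [18] showed that, under structured integral quadratic constraints, absolute stabilizability by a nonlinear controller implies the same by a linear one. In such arguments the scaling comes from a separation theorem applied to the set of all closed-loop trajectories. Our contribution is to compute it efficiently from one trajectory, and to derive lower bounds that do not depend on the form of the controller.

Section 2 defines robust controllers and proves the estimate on which convergence rests. Section 3 develops the recovery algorithm, and Section 4 gives the lower bound. Bit lengths are treated in the Appendix.

A prime denotes transposition and $|\cdot|$ the Euclidean (Frobenius) norm. Inequalities between symmetric matrices are in the semidefinite sense. For a block vector $v$ we put $\Gamma(v)=\mathrm{diag}(v_1v_1',\dots,v_kv_k')$. For a finite signal $v$ we put $\Gamma[v]=\sum_t\Gamma(v(t))$, $\|v\|^2=\sum_t|v(t)|^2$ and $\|v\|_\Sigma^2=\mathrm{tr}(\Sigma\Gamma[v])$. Thus $\langle\zeta,z\rangle\le\|\zeta\|_\Sigma\|z\|_{\Sigma^{-1}}$.

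## 2 Robust controllers and the energy balance

### 2.1 Admissible trajectories

A *controller* is any sequence of maps $u(t)=K_t(y(0),\dots,y(t))$. No linearity, continuity, time invariance or fading memory is assumed.

The *balance* of a trajectory is the block diagonal matrix

$$S(t)=I+\sum_{s<t}\big(\Gamma(z(s))-\Gamma(w(s))\big).\tag{4}$$

A finite trajectory is *admissible* if $\Gamma(w(t))\le S(t)$ at each of its time steps. When $\nu_i=1$, this says that block $i$ starts with one unit of energy and never emits more than it holds. Every such trajectory comes from an ordinary linear uncertainty of small order.

**Lemma 1** *On an admissible trajectory, $w_i$ is produced from $z_i$ by $\nu_i$ copies of one strictly causal linear time-varying system with $\nu_i$ states and $\ell_2$-gain at most one. Each copy acts on one row and starts from a unit vector.*

*Proof* Recall that $XX'=YY'$ implies $X=YF$ for some contraction $F$. Put $\xi(t)=S_i(t)^{1/2}$ and $P(t)=(S_i(t)-w_i(t)w_i(t)')^{1/2}$. By (4), there are contractions $[F_1(t)\ F_2(t)]$ and $F_3(t)$ with

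$$[P(t)\ \ w_i(t)]=\xi(t)[F_1(t)\ \ F_2(t)],\qquad \xi(t+1)=[P(t)\ \ z_i(t)]F_3(t).$$

These equations act in the same way on each row. They map (state, input) contractively to (next state, output), the output depends on the state only, and $\xi(0)=I$. □

**Definition 1** *A controller is $(R,c)$-robust if every admissible closed-loop trajectory with $x(0)=0$, and with any noise $d$, satisfies*

$$\|z\|^2+\|x\|^2\le R+c\|d\|^2 .\tag{5}$$

By the small gain argument, every controller that solves FP(1) is $(R,c)$-robust for some $R$ and $c$. Indeed, admissibility gives $\|w\|^2_{\Sigma^{-1}}\le\mathrm{tr}\,\Sigma^{-1}+\|z\|^2_{\Sigma^{-1}}$. Together with (3) this bounds $z$ and $w$, and internal stability then bounds $x$. Uncertainties of another size are covered by rescaling $z$.

### 2.2 Growth of the balance

From now on $0<\varepsilon\le1$ and $g=1+\varepsilon$. The main idea is to use the balance itself as the trial scaling. When that scaling fails, we shall find an input that returns more energy than it costs, for at least one of its two signs. The next lemma shows that this makes $\det S$ grow, however the controller distributes the returned energy among the blocks.

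**Lemma 2** *Let $0<\Sigma\le S\le g\Sigma$. Let $W,Y^+,Y^-\ge0$ satisfy*

$$\eta:=\mathrm{tr}(\Sigma^{-1}W)\in[\varepsilon/20,\ \varepsilon/5],\qquad \mathrm{tr}\big(\Sigma^{-1}(Y^++Y^-)\big)\ge2g^2\eta .$$

*Then $W\le S/5$, and the matrices $S^\pm=S-W+Y^\pm$ satisfy*

$$\frac12\Big(\frac1{\det S^+}+\frac1{\det S^-}\Big)\le\frac{e^{-\varepsilon^2/36}}{\det S}.\tag{6}$$

*Proof* We have $\mathrm{tr}(S^{-1}W)\le\eta$. Hence $W\le\eta S\le S/5$ and $\det(S-W)\ge(1-\eta)\det S$. Put $\beta_\pm=\mathrm{tr}(S^{-1}Y^\pm)$. Since $(S-W)^{-1}\ge S^{-1}$, and $\det(I+X)\ge1+\mathrm{tr}X$ for $X\ge0$,

$$\det S^\pm\ge(1-\eta)(1+\beta_\pm)\det S .$$

From $S^{-1}\ge\Sigma^{-1}/g$ we get $\beta_++\beta_-\ge2g\eta$. Convexity of $\beta\mapsto1/(1+\beta)$ then gives

$$\frac12\Big(\frac1{1+\beta_+}+\frac1{1+\beta_-}\Big)\le\frac12\Big(1+\frac1{1+\beta_++\beta_-}\Big)\le\frac{1+g\eta}{1+2g\eta}.$$

On the stated interval, $\eta(\varepsilon-4\eta)\ge\varepsilon^2/25$ and $1+g\eta\le7/5$. Therefore

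$$\frac{(1-\eta)(1+2g\eta)}{1+g\eta}=1+\frac{\varepsilon\eta-2g\eta^2}{1+g\eta}\ge1+\frac{\varepsilon^2}{35}\ge e^{\varepsilon^2/36},$$

which proves (6). □

## 3 Recovering a solution of FP

We use the discrete-time solvability theorem of Gahinet and Apkarian [8, Section 4], written after taking Schur complements.

**Lemma 3** [8] *An internally stabilizing linear controller with $\|F_l(G,K)\|_\infty<\gamma$ exists if and only if there are quadratic forms $U(p)=p'Z_1p$ and $V(x)=x'Z_2x$ on $\mathbb R^n$ such that*

$$V(Ax+B_1w)-V(x)<\gamma|w|^2-\gamma^{-1}|C_1x+D_{11}w|^2\tag{7}$$

*for all $(x,w)\ne0$ with $C_2x+D_{21}w=0$,*

$$U(A'p+C_1'\zeta)-U(p)<\gamma|\zeta|^2-\gamma^{-1}|B_1'p+D_{11}'\zeta|^2\tag{8}$$

*for all $(p,\zeta)\neq0$ with $B_2'p+D_{12}'\zeta=0$, and*

$$2p'x\le U(p)+V(x)\quad\text{for all }p,x.\tag{9}$$

*The controller can be taken of order at most $n$.*

No rank conditions are needed. Stabilizability and detectability follow from (7)–(9) by the eigenvector test.

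### 3.1 The augmented plant

Fix $R,c\ge1$ and put

$$a=\lceil\sqrt{2c}\,\rceil,\qquad N=\lceil12a^2/\varepsilon\rceil+2 .\tag{10}$$

Add to $G$ a block with index $0$, with $\nu_0=1$ and $q_0=n$, by setting

$$z_0=x,\qquad d=w_0/a .\tag{11}$$

This block has no feedthrough terms. In the rest of this section, the symbols $B_1,C_1,D_{ij},w,z,\Sigma,S$ refer to the augmented plant, so that scalings have order $\nu+1$.

A solution of FP($\gamma$) for the augmented plant gives one for $G$ when block $0$ is deleted. Moreover, an admissible trajectory of the augmented plant with

$$E:=\|z\|^2>2R+1\tag{12}$$

is an admissible trajectory of $G$ that violates (5). To see this, note that $E$ is the left side of (5), while

$$R+c\|d\|^2\le R+\tfrac12\|w_0\|^2\le R+\tfrac12(1+E)<E .$$

### 3.2 Hidden pairs

Consider signals on the window $\{-N,\dots,N-1\}$. Let $T_{11}$, $T_{12}$, $T_{21}$ be the block Toeplitz matrices of the open-loop maps $w\mapsto z$, $u\mapsto z$, $w\mapsto y$, with $x(-N)=0$. We call $(w,\zeta)$ a *hidden pair* if

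$$(T_{21}w)(t)=0\ \text{ for }t<0,\qquad (T_{12}'\zeta)(t)=0\ \text{ for }t\ge0 .\tag{13}$$

Thus $w$ is invisible before time $0$, and from time $0$ on the control has no effect on $\langle\zeta,z\rangle$. Hidden pairs form a linear space $\mathcal H$ that does not depend on $\Sigma$.

**Lemma 4** *Let $(w,\zeta)\in\mathcal H$. Continue any closed-loop trajectory, under any controller, for $2N$ steps with the input $w$ or with the input $-w$. Let $z^+$ and $z^-$ be the outputs during these steps. Then*

$$\langle\zeta,z^+-z^-\rangle=2\langle\zeta,T_{11}w\rangle .$$

*Proof* Number the steps from $-N$ to $N-1$. The difference of the two continuations obeys the plant equations with zero initial state and inputs $2w$ and $\tilde u=u^+-u^-$.

Let $t<0$, and suppose that $\tilde u$ vanishes before $t$. There is no feedthrough from $u$ to $y$, so $y^+-y^-=2T_{21}w=0$ up to and including time $t$. The controller has then seen the same history in both cases, and $\tilde u(t)=0$. By induction, $\tilde u(t)=0$ for all $t<0$.

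It follows that $\langle T_{12}'\zeta,\tilde u\rangle=0$. Since $z^+-z^-=2T_{11}w+T_{12}\tilde u$, the lemma is proved. □

For a scaling $\Sigma$, define the quadratic form

$$Q_\Sigma(w,\zeta)=g\|w\|^2_{\Sigma^{-1}}+g\|\zeta\|_\Sigma^2-2\langle\zeta,T_{11}w\rangle .\tag{14}$$

The next lemma shows that hidden pairs detect every scaling that fails at level $1+2\varepsilon$. It is essential that the horizon (10) does not depend on $\Sigma$, because the trial scalings may become exponentially ill-conditioned.

**Lemma 5** *If $Q_\Sigma\ge0$ on $\mathcal H$, then $\Sigma$ and some controller of order at most $n$ solve FP($1+2\varepsilon$) for the augmented plant.*

*Proof* Put $\gamma=1+2\varepsilon$. Absorb the scaling into the plant by replacing $w,z,\zeta$ with $\Sigma^{-1/2}w$, $\Sigma^{-1/2}z$, $\Sigma^{1/2}\zeta$. All norms become Euclidean. With $\sigma=\Sigma_0$, equation (11) becomes $z_0=x/\sqrt\sigma$, $d=\sqrt\sigma\,w_0/a$. We shall verify (7)–(9) for this scaled plant.

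Let $x,z,y$ be the response to $w$ when $u=0$. Introduce the adjoint system

$$\begin{aligned}p(t)&=A'p(t+1)+C_1'\zeta(t),\qquad p(N)=0,\\ \omega(t)&=B_1'p(t+1)+D_{11}'\zeta(t),\\ v(t)&=B_2'p(t+1)+D_{12}'\zeta(t).\end{aligned}$$

Then $\omega=T_{11}'\zeta$, $v=T_{12}'\zeta$, and

$$\langle\zeta,T_{11}w\rangle=\sum_{t<0}\langle\zeta(t),z(t)\rangle+p(0)'x(0)+\sum_{t\ge0}\langle\omega(t),w(t)\rangle .$$

Condition (13) restricts $w$ only for $t<0$, and $\zeta$ only for $t\ge0$. We may therefore choose $\zeta(t)=z(t)/g$ for $t<0$ and $w(t)=\omega(t)/g$ for $t\ge0$. The inequality $Q_\Sigma\ge0$ becomes

$$2p(0)'x(0)\le\sum_{t<0}\big(g|w(t)|^2-g^{-1}|z(t)|^2\big)+\sum_{t\ge0}\big(g|\zeta(t)|^2-g^{-1}|\omega(t)|^2\big).\tag{15}$$

It holds whenever $y(t)=0$ for $t<0$ and $v(t)=0$ for $t\ge0$. Taking one of the two trajectories to be zero shows that each sum is nonnegative.

For $1\le j\le N$, let $V_j(x)$ be the infimum of the first sum over inputs supported in $\{-j,\dots,-1\}$ that give $y=0$ there and $x(0)=x$. Let $U_j(p)$ be the infimum of the second sum over signals $\zeta$ supported in $\{0,\dots,j-1\}$ that give $v=0$ there and $p(0)=p$. The single impulses $w_0(-1)=ax/\sqrt\sigma$ and $\zeta_0(0)=\sqrt\sigma\,p$ qualify. Hence

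$$0\le V_j(x)\le ga^2|x|^2/\sigma,\qquad 0\le U_j(p)\le g\sigma|p|^2 .\tag{16}$$

Each of these functions arises by minimizing a nonnegative quadratic form over the fibres of a surjective linear map, so it is a quadratic form. Define

$$V=\frac1{N-1}\sum_{j=2}^NV_j,\qquad U=\frac1{N-1}\sum_{j=2}^NU_j .$$

By (15), $2p'x\le U_j(p)+V_j(x)$ for every $j$. This gives (9).

Now let $C_2x+D_{21}w=0$ and $z=C_1x+D_{11}w$. Appending one step to a trajectory of length $j<N$ shows that

$$V_{j+1}(Ax+B_1w)\le V_j(x)+g|w|^2-g^{-1}|z|^2 .$$

Average this over $j=1,\dots,N-1$. By (16) and $|z|^2\ge|x|^2/\sigma$, we have $V_1(x)-V_N(x)\le ga^2|z|^2$. Thus

$$V(Ax+B_1w)-V(x)\le g|w|^2-\Big(\frac1g-\frac{ga^2}{N-1}\Big)|z|^2 .$$

By (10), $ga^2/(N-1)<\varepsilon/6\le1/g-1/\gamma$. Also $g<\gamma$, and $(x,w)\ne0$ implies $(z,w)\ne0$. This proves (7).

Similarly, let $B_2'p+D_{12}'\zeta=0$ and $\omega=B_1'p+D_{11}'\zeta$. Extending an adjoint trajectory by one step gives

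$$U_{j+1}(A'p+C_1'\zeta)\le U_j(p)+g|\zeta|^2-g^{-1}|\omega|^2 .$$

Block $0$ of $\omega$ is $\sqrt\sigma\,p/a$, so (16) gives $U_1(p)-U_N(p)\le ga^2|\omega|^2$. The same averaging proves (8), and Lemma 3 applies. □

### 3.3 Algorithm and convergence

**Scaling recovery algorithm (SRA)**

*Initialization.* Connect the given controller to the augmented plant, with $x(0)=0$. Put $S=I$ and $E=0$.

*Step 1.* If $E>2R+1$, stop and return the recorded trajectory.

*Step 2.* Choose a scaling $\Sigma$ with $\Sigma\le S\le g\Sigma$. (One may take $\Sigma=S$. The slack allows for rounding.) If $Q_\Sigma\ge0$ on $\mathcal H$, stop and return $\Sigma$ without block $0$, together with the controller of Lemma 5.

*Step 3.* Find $(w,\zeta)\in\mathcal H$ with $Q_\Sigma(w,\zeta)<0$. Multiply $w$ by a power of two so that $\|w\|^2_{\Sigma^{-1}}\in[\varepsilon/20,\varepsilon/5]$.

*Step 4 (experiment).* Toss a fair coin and accordingly apply $w$ or $-w$ during the next $2N$ time steps. Record the output $z$. Replace $S$ by $S-\Gamma[w]+\Gamma[z]$ and $E$ by $E+\|z\|^2$. Return to Step 1.

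Neither the plant nor the controller is reset between experiments. Each experiment lasts $2N=O(c/\varepsilon)$ steps.

**Theorem 1** *Run SRA with any plant (1), any controller, $R,c\ge1$ and $0<\varepsilon\le1$. For $0<\delta<1$ put*

$$J=\Big\lceil\frac{36}{\varepsilon^2}\Big((\nu+1)\ln(2R+2)+\ln\frac1\delta\Big)\Big\rceil .$$

*(i) Termination at Step 2 yields a solution of FP($1+2\varepsilon$) with a controller of order at most $n$. Termination at Step 1 yields an admissible trajectory that violates (5), and so cannot occur for an $(R,c)$-robust controller.*

*(ii) With probability at least $1-\delta$, SRA terminates after at most $J$ experiments. If the controller can be evaluated on both continuations in Step 4, and the one with the larger $\det S$ is always kept, then this bound holds with certainty.*

*(iii) Suppose that the plant data and the outputs of the controller are rational, and that $R$, $c$, $1/\varepsilon$ are integers. Then a run with at most $J$ experiments can be carried out exactly in time polynomial in $J$, $c$, the bit length of the plant data, and the total bit length of the numbers returned by the controller. This includes computing the linear controller.*

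*Proof* Consider one experiment, and let $\eta=\|w\|^2_{\Sigma^{-1}}$. The inequality $Q_\Sigma(w,\zeta)<0$ implies that $w$ and $\zeta$ are nonzero and that

$$\langle\zeta,T_{11}w\rangle>g\|w\|_{\Sigma^{-1}}\|\zeta\|_\Sigma .$$

This inequality is preserved when $w$ is rescaled in Step 3. Lemma 4 and the Cauchy–Schwarz inequality give $\|z^+-z^-\|_{\Sigma^{-1}}\ge2g\sqrt\eta$. Hence

$$\|z^+\|^2_{\Sigma^{-1}}+\|z^-\|^2_{\Sigma^{-1}}\ge2g^2\eta .$$

Lemma 2 therefore applies with $W=\Gamma[w]$ and $Y^\pm=\Gamma[z^\pm]$.

At every time $t$ of the experiment, $S(t)-\Gamma(w(t))\ge S-W\ge\frac45S$. By induction, the whole trajectory is admissible and $S$ remains positive definite. Part (i) now follows from (12) and Lemma 5.

For (ii), let $X_j$ be the value of $1/\det S$ after $j$ experiments, and put $X_j=0$ if fewer than $j$ take place. Then $X_0=1$, and (6) gives $\mathbb E X_j\le e^{-j\varepsilon^2/36}$. If experiment $j+1$ begins, the test in Step 1 has been passed. In that case $S\le(1+E)I\le(2R+2)I$, and so $X_j\ge(2R+2)^{-(\nu+1)}$. By Markov's inequality,

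$$\Pr\{\text{more than }J\text{ experiments}\}\le(2R+2)^{\nu+1}e^{-J\varepsilon^2/36}\le\delta .$$

If the larger determinant is always kept, then (6) gives $X_J\le e^{-J\varepsilon^2/36}<(2R+2)^{-(\nu+1)}$. Experiment $J+1$ then cannot begin.

Part (iii) is proved in the Appendix. □

The theorem also covers randomized controllers, by conditioning on their random bits. It has the following consequence for any proposed design method.

**Corollary 1** *Let $\mathcal P$ be a class of rational plants, let $L$ denote the bit length of a plant, and let $\pi$ be a polynomial. Suppose that one algorithm computes $u(t)$ from $G\in\mathcal P$ and $y(0),\dots,y(t)$ in polynomial time, with output length polynomial in $L+t$. Suppose also that the resulting controller is $(2^{\pi(L)},\pi(L))$-robust for every $G\in\mathcal P$. Then FP($1+2\varepsilon$) can be solved on $\mathcal P$ deterministically, in time polynomial in $L$ and $1/\varepsilon$.*

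*Proof* Simulate the controller inside the deterministic version of SRA. By the Appendix, all measurements have polynomial length, so every call to the controller takes polynomial time. □

**Remark 1.** The methods of [23, 25] search a prescribed box of scalings. For the box and tolerance discussed in [23, Remark 2], the covering method solves $49^m$ convex problems. SRA needs no box, and its number of definiteness tests is linear in $\nu$ for given $R$ and $\varepsilon$. This remains true for full block scalings, which can have $\nu(\nu+1)/2$ free entries. In exchange, SRA needs a robust controller to experiment on. Note that termination at Step 2 certifies the new linear controller. Certifying the given nonlinear controller, as is done for neural networks in [12], is a different task.

**Remark 2.** Several ingredients are classical. Hidden pairs are a finite-horizon form of the dual vectors in the distance formulas of Arveson [3] and Parrott [17]. The functions $V_j$ are required supplies in the sense of Willems [24]. Reweighting a vector payoff according to its running sum goes back to Blackwell [4], and determinant potentials are common in online optimization.

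## 4 Hardness of real-time stabilization

We now apply the idea of SRA to plants for which the recovered scaling is simply a two-colouring. The memory needed by the uncertainty is built into the plant, so the lower bound holds for memoryless uncertainties. This section does not depend on Section 3.

### 4.1 A family of plants

A *set splitting instance* $\mathcal C$ of size $m$ is a list of $m$ subsets of $\{1,\dots,m\}$, each with two or three elements. It is *splittable* if the elements can be coloured red and blue so that every listed set contains both colours. Deciding this is NP-complete [9].

We recall a reduction of linear size from 3-SAT. Give each clause a new variable $e$. Take one element for each literal, and one further element $f$ whose colour means "false". List the set $\{v,\bar v\}$ for every variable $v$, and the sets $\{l_1,l_2,e\}$ and $\{\bar e,l_3,f\}$ for every clause $l_1\vee l_2\vee l_3$. Pad with unused elements or repeated sets.

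The exponential time hypothesis (ETH) states that, for some $\kappa>0$, 3-SAT with $s$ variables cannot be decided in time $O(2^{\kappa s})$. By the sparsification lemma [11], the same then holds, with another $\kappa$, when $s$ counts variables and clauses together. So under ETH there is $\kappa_0>0$ such that set splitting cannot be decided in time $O(2^{\kappa_0m})$.

The plant $G_{\mathcal C}$ has one block for each element and one further block, with index $k=m+1$. All $\nu_i=1$ and $q_i=m^2$. The input $w_i$ has a component $w_{i,C}$ for each set $C$ in the list, and its other components are unused. For each $C$, let $i_C$ be its least element and define

$$\begin{aligned}s_{i,C}&=u_{i,C}\qquad(i\in C,\ i\ne i_C),\\ s_{i_C,C}&=3w_{k,C}-\sum_{i\in C,\ i\neq i_C}u_{i,C},\\ s_{k,C}&=3w_{i_C,C}+u_{k,C}.\end{aligned}\tag{17}$$

Here the $u_{i,C}$ are the controls, and all other $s_{i,C}$ are zero. The measurement $y$ consists of the numbers

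$$w_{k,C},\qquad w_{i,C}-w_{i_C,C}\quad(i\in C),\tag{18}$$

for all $C$. With $s_i=(s_{i,C})_C\in\mathbb R^m$, the outputs are the contents of delay lines:

$$z_i(t)=(s_i(t-1),\dots,s_i(t-m)),\qquad x=z .\tag{19}$$

This is a plant of the form (1), with $d=0$, nilpotent $A$, and integer data of modulus at most $3$. The uncertainty is

$$w_i(t)=\Delta_i(t)z_i(t),\qquad i=1,\dots,k,\tag{20}$$

where the blocks are now written as column vectors. The *peak* of a controller is the supremum of $|x(t)|$ over all $t$, all initial states with $|x(0)|\le1$, and all real matrices $\Delta_i(t)$ of spectral norm at most one.

**Lemma 6** *If $\mathcal C$ is splittable, there is a static gain $u=Ky$ with the following properties.*

*(i) $x(t)=0$ for $t\ge3m$, for every initial state and all matrices $\Delta_i(t)$ of any norm.*

*(ii) Its peak is at most $11m$.*

*(iii) For every $\gamma>0$, it solves FP($\gamma$) with a suitable diagonal scaling.*

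*Proof* In each set $C$ choose a red element $r$ and a blue element $b$. By (17) and (18), a static gain achieves

$$s_{r,C}=3w_{k,C},\qquad s_{i,C}=0\quad(i\in C,\ i\ne r),\qquad s_{k,C}=3w_{b,C}.$$

Signals then pass only from blue blocks to block $k$, and from block $k$ to red blocks. The blue delay lines are empty from time $m$ on, that of block $k$ from time $2m$ on, and the red ones from time $3m$ on. This proves (i).

If $|x(0)|\le1$ and the $\Delta_i(t)$ are contractions, then at all times

$$|z_{\rm blue}|^2\le1,\qquad|z_k|^2\le1+9m\le10m,\qquad|z_{\rm red}|^2\le1+90m^2 .$$

Adding these bounds gives (ii).

For (iii), note that the closed-loop state matrix is still the nilpotent matrix $A$. Take the scaling $\tau^{-1}$ on blue blocks, $1$ on block $k$, and $\tau$ on red blocks. It multiplies the closed-loop transfer function by $\tau^{-1/2}$, and $\tau$ may be arbitrarily large. □

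### 4.2 Algorithm and lower bound

The following procedure drives $G_{\mathcal C}$ in closed loop with an arbitrary controller. All components of $w$ that are not mentioned are zero.

**Colouring recovery algorithm (CRA)**

*Initialization.* Let $x(0)$ have a single nonzero entry, equal to $1$, in the newest slot of $z_k$. Put $p=0$.

*Step 1 (start of phase $p$).* Colour all elements blue.

*Step 2.* If no listed set is monochromatic, stop and return the colouring.

*Step 3.* If some set $C$ is entirely red, apply $w_{i,C}=\pm3^p$ for one time step, with the same sign for all $i\in C$. Choose the sign so that $|s_{k,C}|\ge3^{p+1}$. Increase $p$ by one and return to Step 1.

*Step 4.* Otherwise some set $C$ is entirely blue. Apply $w_{k,C}=3^p$ for one time step. Colour red one element $i\in C$ with $|s_{i,C}|\ge3^p$, and return to Step 2.

**Lemma 7** *For every instance and every controller, the choices in Steps 3 and 4 are possible, and each phase lasts at most $m+1$ time steps. At the start of phase $p$ we have $|x|\ge3^p$. The inputs satisfy (20) with matrices $\Delta_i(t)$ that have at most one nonzero entry, of modulus at most one.*

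*Proof* In Step 3 the measurement (18) is zero for both signs. So $u_{k,C}$ does not depend on the sign, and one of the two numbers $\pm3^{p+1}+u_{k,C}$ has modulus at least $3^{p+1}$. In Step 4, the at most three numbers $s_{i,C}$ with $i\in C$ add up to $3^{p+1}$, so one of them is at least $3^p$.

Each execution of Step 4 makes a new element red. A phase therefore contains at most $m$ executions of Step 4, followed by at most one of Step 3.

Let phase $p$ start at time $t_p$. By the initialization or by the preceding Step 3, the newest slot of $z_k(t_p)$ has an entry of modulus at least $3^p$. This entry stays in $z_k$ through time $t_p+m-1$, and hence during every Step 4 of the phase. If $i$ turns red at time $t\ge t_p$, then $z_i$ holds an entry of modulus at least $3^p$ at times $t+1,\dots,t+m$. These times include that of Step 3, which is at most $t_p+m$.

Thus every nonzero $w_i(t)$ has a single nonzero entry, and that entry is no larger in modulus than some entry of $z_i(t)$. This gives the required matrices $\Delta_i(t)$. □

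A *real-time law* assigns a controller to each plant $G_{\mathcal C}$ in such a way that, for rational measurements, $u(t)$ is computed from $\mathcal C,y(0),\dots,y(t)$ by one deterministic algorithm, in time polynomial in their total bit length. The time allowed grows with $t$, so the law may keep searching or learning for as long as the plant runs. It need not produce a model, a gain or a certificate.

For a given law, let $\rho(m)$ be its largest peak over the splittable instances of size $m$.

**Theorem 2**

*(i) If P $\ne$ NP, then for every real-time law and every polynomial $\pi$, we have $\rho(m)>2^{\pi(m)}$ for infinitely many $m$.*

*(ii) Under ETH, for every real-time law there is $\kappa>0$ such that $\rho(m)>2^{2^{\kappa m}}$ for infinitely many $m$.*

*(iii) There is a real-time law with $\rho(m)\le11m\cdot4^{2^m}$ for all $m$.*

*Proof* Suppose that $\rho(m)\le2^b$ for an integer $b\ge1$. Given an instance of size $m$, simulate the law and run CRA until it stops or completes phase $b$. If CRA stops, it has split the instance. If it completes phase $b$, then Lemma 7 exhibits a peak of at least $3^{b+1}>\rho(m)$, so the instance is not splittable.

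The simulation has at most $(m+1)(b+1)$ time steps. Every component of $y$ is either $0$ or $3^p$ with $p\le b$. Hence each call to the law has an input of length polynomial in $m$ and $b$. We conclude that set splitting of size $m$ is decided in time $(mb)^{O(1)}$, where the exponent depends only on the law.

If (i) failed, we could take $b$ polynomial in $m$ for all large $m$, and obtain P = NP. If (ii) failed, we could take $b=2^{\lceil\kappa m\rceil}$ for all large $m$, with an arbitrarily small rational $\kappa>0$. This would contradict ETH.

For (iii), put $u(t)=0$ for $t<2^m$. For $t\ge2^m$ the input has length at least $2^m$, so all colourings can be examined in polynomial time. Apply the gain of Lemma 6 for the first colouring that splits $\mathcal C$, or $u=0$ if there is none.

While $u=0$, equations (17) and (20) give $|s(t)|\le3|x(t)|$. Hence $|x(t+1)|^2\le10|x(t)|^2$, and $|x(t)|\le4^{2^m}$ for $t\le2^m$. From then on, Lemma 6(ii) and linearity give the stated bound. □

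**Remark 3.** The proof of (i) and (ii) is unchanged if the law is also told $x(0)$ and all past values of $w$, from which it can compute the present state. The obstacle is therefore not state estimation. By Lemma 7, the two lower bounds also hold when the entries of $\Delta_i(t)$ are independent time-varying parameters in $[-1,1]$.

**Remark 4.** The lower bounds in [22] are statistical and concern plants with unknown coefficients. In Theorem 2 the plant is known, a static gain with a small peak exists, and the only scarce resource is computing time. Simulating an online algorithm in order to extract a combinatorial solution is a familiar device in learning theory; see, for example, [6].

## 5 Conclusion

For structured time-varying dynamic uncertainty, any robust controller reveals an approximate solution of the constant scaling problem, after a number of experiments that is linear in the order of the scalings. A larger controller class therefore cannot remove the computational difficulty met in [23], unless the noise gain or the transients are allowed to be very large. Theorem 2 quantifies the transients, even for memoryless uncertainty: under ETH, the best worst-case peak of a real-time law on the plants $G_{\mathcal C}$ is doubly exponential in the number of blocks.

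Both theorems are for discrete time. Theorem 1 loses a factor $1+2\varepsilon$, and its cost is polynomial in the noise gain rather than in its logarithm. Theorem 2 concerns the size of transients and does not exclude eventual convergence. Neither theorem covers constant unknown parameters, for which nonlinear dynamic feedback is known to be more powerful [19].

## APPENDIX

*Proof of Theorem 1(iii)* We use two standard facts about rational matrices [10]. Inverses, bases of kernels and solutions of linear equations can be computed in polynomial time. Symmetric Gaussian elimination, also in polynomial time, either factors a symmetric matrix as $FDF'$, with $F$ of full column rank and $D>0$ diagonal, or returns a rational vector on which its quadratic form is negative.

**Rounding the scaling.** When Step 2 is reached after $j$ experiments, $2^{-j}I\le S\le(2R+2)I$. Obtain $\Sigma$ by rounding the blocks of $S/(1+\varepsilon/2)$ symmetrically to dyadic numbers, with entrywise error at most $\varepsilon2^{-j}/(6(\nu+1))$. The error matrix then lies between $-\varepsilon S/6$ and $\varepsilon S/6$. Since

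$$\frac1{1+\varepsilon}+\frac\varepsilon6\le\frac1{1+\varepsilon/2}\le1-\frac\varepsilon6,$$

we have $\Sigma\le S\le g\Sigma$. Each entry of $\Sigma$ has $O(j+\log(2\nu R/\varepsilon))$ bits, whatever the lengths of the earlier inputs.

**The experiments.** The matrices $T_{ij}$ and a basis of $\mathcal H$ have length polynomial in $N$ and in the length of the plant data. Elimination on $Q_\Sigma|_{\mathcal H}$ performs the test in Step 2 and supplies the pair in Step 3. Because of the rounding, the lengths of all inputs $w$ are bounded by one polynomial. The signals $x,y,z$ are linear combinations of values of $w$ and $u$, with coefficients built from the plant data and the powers $A^t$, $t\le2NJ$. So these signals, and also $S$ and $E$, have polynomial length.

**The linear controller.** Each form $V_j$ and $U_j$ of Lemma 5 is found by solving the linear optimality equations of a convex quadratic problem. In the unscaled coordinates, its data involve only $\Sigma$ and $\Sigma^{-1}$ and are rational. Thus $Z_1$ and $Z_2$ are obtained in polynomial time.

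By (9), we can factor $Z_2-Z_1^{-1}=FDF'$. The matrix

$$X=\begin{bmatrix}Z_2&F\\F'&D^{-1}\end{bmatrix}$$

is positive definite, and the leading block of $X^{-1}$ is $Z_1$. With this closed-loop Lyapunov matrix, the scaled bounded real inequality has the form

$$\Psi+M_1'\Theta M_2+M_2'\Theta'M_1<0,$$

where $\Theta$ collects the controller matrices and $\Psi,M_1,M_2$ are rational. As shown in [8], conditions (7) and (8) say that $\Psi$ is negative definite on $\ker M_1$ and on $\ker M_2$.

Decompose the space as $\mathcal E_0\oplus\mathcal E_1\oplus\mathcal E_2\oplus\mathcal E_3$, with $\ker M_1=\mathcal E_0\oplus\mathcal E_1$ and $\ker M_2=\mathcal E_0\oplus\mathcal E_2$. Take the Schur complement with respect to $\mathcal E_0$. Its diagonal blocks on $\mathcal E_1$ and $\mathcal E_2$ are negative definite. Since $M_1$ is injective on $\mathcal E_2\oplus\mathcal E_3$ and $M_2$ is injective on $\mathcal E_1\oplus\mathcal E_3$, all its other blocks can be assigned freely through $\Theta$. Make the off-diagonal blocks zero and the last diagonal block $-I$. This is a solvable system of rational linear equations, and any solution is the required controller. □
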